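# Online Sorting and TSP with Mostly Wrong Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online sorting*, $n$ numbers arrive one at a time, and each must be written immediately into an empty cell of an array of size $n$. The cost is the total absolute difference between neighboring cells, and the optimal competitive ratio is $\Theta(\sqrt n)$. Bercea *et al.* [ESA 2026] showed that predicted positions overcome this bound if they already form a cheap, valid solution. We show that far weaker predictions suffice.

Suppose that each predicted rank is correct independently with probability $\varepsilon$, and is otherwise chosen by an adversary. If $\varepsilon$ is known and equal elements are ranked by arrival time, then a deterministic algorithm has expected competitive ratio $O(\varepsilon^{-2}\log^7 n)$. Thus a predictor that is right 1% of the time lowers the ratio from polynomial to polylogarithmic. For constant $\varepsilon$, the algorithm also attains the optimal consistency–robustness tradeoff up to polylogarithmic factors. A ratio of $\Omega(1/\varepsilon)$ is unavoidable for $\varepsilon\ge n^{-1/2}$.

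For online TSP in general metrics, the answer depends on which tour is predicted. If the optimal cost is known and the predictions refer to a specific $O(\log n)$-approximate tour, the ratio is again $\varepsilon^{-2}\,\mathrm{polylog}\,n$. If they refer to an optimal tour chosen by the adversary, it is $\Omega(n^{1/3})$ for every constant $\varepsilon<1$.

**Keywords and phrases** Online sorting, online traveling salesman problem, unreliable predictions

## 1 Introduction

In the online traveling salesman problem (online TSP), points $x_1,\dots,x_n$ of a metric space are revealed in sequence. Each must be assigned permanently to an empty cell of an array $A[1\dots n]$ before the next is seen. The cost is $\sum_{i<n} d(A[i],A[i+1])$. The competitive ratio compares it with the cost $c_{\rm opt}$ of the best arrangement. Online sorting is the case of the real line. The optimal ratio is $\Theta(\sqrt n)$, both on the line [1, 2] and in general metrics [8].

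Bercea, Brodal, Iacono, Kozma and Panigrahi [7] added a predicted position to every element. They assume that the predictions form a permutation, and let $\hat c$ be its cost. Given $c_{\rm opt}$ and $\sqrt n\le r\le n$, their algorithm pays $O(\min\{(n/r)\hat c,\ r\,c_{\rm opt}\})$. They prove that this tradeoff between *consistency* and *robustness* is optimal. Olson [16] removed the need to know $c_{\rm opt}$.

These guarantees are never smaller than $\hat c$, and $\hat c$ is very sensitive to mistakes. One misplaced element can add $c_{\rm opt}$ to it. A predictor that errs on a random 1% of the elements can have $\hat c=\Theta(n)\,c_{\rm opt}$, and then nothing better than $O(\sqrt n)$ follows. Abrahamsen *et al.* [2] asked how unreliable rank estimates should be used, and both [7] and [16] ask about predictions that need not form a permutation.

We study these questions in the model of Gupta, Panigrahi, Subercaseaux and Sun [11]. The *rank* of an element is its position in sorted order, with equal elements ordered by arrival time. The input is fixed first. Then a random set $G$ includes each element independently with probability $\varepsilon$. The predictions are **$\varepsilon$-accurate** if every element of $G$ comes with its true rank. All other predictions are chosen by an adversary who knows the whole input and $G$, and they may collide. The algorithm does not see $G$.

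For $\varepsilon\le 1/2$, the correct predictions cannot in general be identified. The adversary can imitate about $1/\varepsilon$ different inputs, each as well supported as the true one. Acting on a false one can cost $\Omega(n)\,c_{\rm opt}$.

### 1.1 Our Results

Our main result is that such predictions nevertheless remove the polynomial barrier.

▶ **Theorem 1.** *Given $\varepsilon\in(0,1]$, there is a deterministic algorithm for online sorting with $\varepsilon$-accurate predictions whose cost is $O(\varepsilon^{-2}\log^7 n)\cdot c_{\rm opt}$, both in expectation and with probability at least $1-1/n$. It does not need to know $c_{\rm opt}$ or the range of the input.*

Theorem 1 follows from a statement that involves no randomness. Let each element arrive with a *list* of at most $h$ indices in $[n]$. Call the element *correct* if its list contains its rank. The lists are **$q$-dense** if, in every set of at least $q$ elements with consecutive ranks, one of the first $q$ to arrive is correct. We write $\lg$ for $\log_2$.

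▶ **Theorem 2.** *Given $q$, $h$ and $\alpha\ge q^2h^2\lg^5 n$, there is a deterministic algorithm for online sorting with lists of size at most $h$ whose cost is*

- *$O(\alpha)\cdot c_{\rm opt}$ if the lists are $q$-dense, and*
- *$O\big(\alpha+\frac n\alpha\,q^2h^2\log^6 n\big)\cdot c_{\rm opt}$ for arbitrary lists.*

Theorem 2 has three further consequences.

- **Multiple predictions.** Suppose that at each step at least one of $h$ predictors gives the true rank, possibly a different one each time. Taking $q=1$ gives ratio $O(h^2\log^5 n)$.
- **Approximate ranks.** If the predictions in $G$ are only within a known distance $\eta\ge1$ of the truth, taking $h=2\eta+1$ gives expected ratio $O(\eta^2\varepsilon^{-2}\log^7 n)$.
- **Robustness.** Ratio $\alpha$ on exact predictions forces worst-case ratio $\Omega(n/\alpha)$ [7]. For constant $\varepsilon$ and $\alpha\le\sqrt n$, we match this up to polylogarithmic factors using only $\varepsilon$-accurate predictions.

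The polynomial dependence on $1/\varepsilon$ is necessary.

▶ **Theorem 3.** *Let $n^{-1/2}\le\varepsilon\le1/2$. Every randomized algorithm for online sorting has expected ratio $\Omega(\varepsilon n)$ on some input with $\varepsilon$-accurate predictions, or $\Omega(1/\varepsilon)$ on some input with $\frac12$-accurate predictions.*

In either case, the ratio with $\varepsilon$-accurate predictions is $\Omega(1/\varepsilon)$. Taking $\varepsilon=n^{-\delta}$ for a small constant $\delta$ also shows that some knowledge of $\varepsilon$ is needed: no single algorithm has ratio $\mathrm{poly}(\varepsilon^{-1}\log n)$ for all $\varepsilon$.

In a general metric, we must say which tour the predicted positions refer to. Section 4 defines the *net tour*, which has cost $O(\log n)\,c_{\rm opt}$. The relative order of two points on this tour is known as soon as both have arrived.

▶ **Theorem 4.** *Given $\varepsilon$ and $c_{\rm opt}$, there is a deterministic algorithm for online TSP in any metric space with expected cost $O(\varepsilon^{-2}\log^{10}n)\cdot c_{\rm opt}$, provided that it receives $\varepsilon$-accurate predictions of positions in the net tour.*

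Predictions about an optimal tour can be much less useful.

▶ **Theorem 5.** *Suppose that $\varepsilon$-accurate predictions refer to an optimal tour, which the adversary fixes together with the input. Then every randomized algorithm for online TSP has expected ratio*

*(a) $\Omega(n^{1/3})$ for every constant $\varepsilon<1$, and*

*(b) $\Omega(\sqrt n)$ for $\varepsilon\le 1/(3\lg n)$.*

*This holds even for pairwise distinct points in an ultrametric.*

Distinct points on the line have only two optimal tours, and lists of size two cover both. So for distinct points and $\varepsilon=1/(3\lg n)$, predictions of an optimal tour give a polylogarithmic ratio on the line, and no asymptotic improvement in general metrics. In the model of [7], the two problems have the same tradeoff.

**Our Techniques.** The algorithm never decides which predictions are true. It uses them only to obtain *lower bounds* on how many elements are still to arrive in an interval.

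Take a sample of $q$ elements on each side of the interval, so that each sample contains a correct element. A pair of predictions, one from each side, claims a certain number of future elements between them. One of these claims is true, so the smallest nonnegative claim is safe to use. This claim may be far too small. But further arrivals then refute it, and there are only $q^2h^2$ claims to refute.

We organize the intervals in a binary tree of depth $L$. A node reserves cells for a $1/L$ fraction of the elements that it is sure to receive. This ensures that nested reservations can all be filled, and each node needs few reservations. Some arrivals lack a sample on one side and cannot be served in this way. We show that they come in nearly monotone order, so it is cheap to store them consecutively higher in the tree.

### 1.2 Related Work

Aamand *et al.* [1] introduced online sorting, and Abrahamsen *et al.* [2] introduced this version of online TSP. Polylogarithmic ratios are known with extra cells [4, 5] (see also [15]) and for stochastic or randomly ordered inputs [14, 10, 12]. Our array has exactly $n$ cells, and both the values and their order are adversarial.

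The closest earlier results are those of [7, 16]. The multiple-prediction theorem of [7] concerns the uniform metric and competes with one fixed predictor. Allowing the useful predictor to change at every step follows Anand *et al.* [3]. Independently corrupted predictions are studied for other problems in [11, 9]. Bai and Coester [6] use predicted ranks to save comparisons in offline sorting.

We borrow several tools. Counting the boundaries between filled and empty cells is the lower-bound method of [1, 2, 7]. Lemma 7 is essentially the uniform-metric algorithm of [2]. Recursive allocation of subarrays to intervals appears in [1, 4], greedy nets in [8], and the switch to a robust algorithm on the empty cells in [7]. Keeping a short list of explanations is in the spirit of list recovery in coding theory.

**Organization.** Section 2 proves Theorem 3. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorems 4 and 5. Section 5 lists what remains open.

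## 2 Lower Bound for Online Sorting with Unreliable Predictions

We first put the counting argument of [1, 2, 7] in a form that serves all our lower bounds.

A *staged family* with parameters $k\ge4$ and $J\ge 1$ consists of inputs $X_0,\dots,X_J$ of length $n$. The input $X_j$ starts with a common prefix, continues with the first $j$ of $J$ common *rounds*, and ends with *far* elements. A round has $k$ elements at pairwise distance at least $1/k$. Far elements are at distance at least $1$ from the prefix and the rounds.

Random predictions are *uninformative* if, for every $j$, their joint distribution up to the end of round $j$ is the same on $X_j$ as on $X_J$.

▶ **Lemma 6.** *With uninformative predictions, every algorithm has expected cost greater than $k/4$ on some $X_j$, or at least $J/2$ on $X_J$.*

**Proof.** A *transition* is a pair of adjacent cells of which exactly one is filled. Let $T_j$ count the transitions after the prefix and $j$ rounds. It has the same distribution on $X_j$ and $X_J$. On $X_j$, each of these transitions eventually costs at least $1$. We may therefore assume that $\mathbb E[T_j]\le k/4$ for all $j$.

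The cells filled in round $j$ have $2k$ sides. At most two sides are ends of the array, at most $T_{j-1}$ face earlier elements, and at most $T_j$ face cells that remain empty after the round. Hence at least $k-1-(T_{j-1}+T_j)/2$ adjacent pairs lie within the round. In expectation this is at least $k/2$, and each pair costs at least $1/k$. Summing over the rounds proves the lemma. ◀

**Proof of Theorem 3.** Let $J=\lfloor 1/(2\varepsilon)\rfloor$ and $k=\lfloor n/J\rfloor$. The prefix is empty, each round is $0,\frac1k,\dots,\frac{k-1}k$, and the far elements equal $2$. Thus $c_{\rm opt}\le2$.

Independently at each time $t$, choose $j=J$ with probability $1/2$, and otherwise choose $j$ uniformly from $\{0,\dots,J-1\}$. Predict the rank of the $t$-th element of $X_j$. This rule does not depend on the actual input, so it is uninformative. It is $\varepsilon$-accurate for every $X_j$, and $\frac12$-accurate for $X_J$. Lemma 6 completes the proof. ◀

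The errors must also be spread out in some way. Prefix a staged family having $k,J=\Theta(\sqrt n)$ with $0.99n$ zeros. Predict their ranks correctly, and predict a constant afterwards. Then 99% of the predictions are right, but Lemma 6 gives ratio $\Omega(\sqrt n)$.

## 3 Online Sorting with Unreliable Predictions

We now prove Theorem 2. Besides $q$ and $h$, the algorithm has an integer parameter $s\ge q$.

**The Hierarchy.** Write $x\prec y$ if $x$ has smaller rank than $y$. This relation is known for any two elements that have arrived.

We use a forest of ordered binary trees of depth at most $L$, where $L\ge\lg n$ is an integer. On arrival, an element is assigned to a leaf. It *belongs* to that leaf and all its ancestors. Let $\mathsf{diam}(v)$ be the diameter of the set of all input elements that belong to $v$, or $0$ if there are none. We need two properties.

- **(H1)** The elements of each node are consecutive in $\prec$. Those of a left child precede those of its sibling.
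- **(H2)** Every leaf has diameter $O(c_{\rm opt}/n)$. The diameters of the internal nodes sum to $O(c_{\rm opt}\log n)$.

For sorting, let $L=\lceil\lg n\rceil$. For each integer $j$ and each sign, form the *class* of values with $2^j\le\pm(x-x_1)<2^{j+1}$. Its tree is obtained by halving this interval $L$ times. Elements equal to $x_1$ belong to a separate one-node tree.

Property (H1) is clear. A nonempty class has $2^j\le c_{\rm opt}$, its leaves have diameter at most $2^j/n$, and the diameters at each depth sum to at most $2^j$. Summing over $j$ gives (H2).

**Streams.** Suppose that the items to be stored in an array are each tagged with one of $k$ *streams*. A *run* is a sequence of items that are consecutive in their stream and occupy consecutive cells from left to right.

▶ **Lemma 7.** *Up to $m$ items from $k$ streams can be stored online in $m$ cells so that they form $O(k\log 2m)$ runs.*

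**Proof.** Each stream owns an interval of empty cells. Initially, one stream owns the whole array. An item goes into the leftmost cell of its stream's interval. If that interval has no cells left, the stream first takes the rightmost $\lceil\ell/2\rceil$ cells of a longest interval, of length $\ell$. Apart from the first run of the initial owner, every run starts with such a split.

The maximum length never increases. If $2^i\le\ell<2^{i+1}$, both parts are shorter than $2^i$ once the item is stored. So there are at most $k$ splits for each $i$. ◀

**Buffers and Requests.** An internal node may open virtual arrays, called *buffers*. An *item* is either an input element or a *placeholder*, which stands for one cell of a buffer. Each item is stored in its own cell, either in a buffer or in the *top array*, which is identified with $A$.

In the step in which a node opens a buffer, all its placeholders are stored at proper ancestors or in the top array. Thus every buffer cell leads, through a chain of placeholders, to a cell of $A$. An element stored in a buffer cell is written to that cell of $A$. Distinct elements reach distinct cells.

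The *origin* of an element is its leaf. The origin of a placeholder is the node that opened its buffer. A *request* is a nonempty sequence of items with a common origin.

Step $t$ begins when the leaf of $x_t$ sends the request $(x_t)$ upward. A node that receives a request stores some of its items and sends at most one request upward. A request sent by a root is stored in the top array. Let $o_v(t)$ be the total number of items sent by $v$ in steps $1,\dots,t$.

**The Rule at a Node.** A node is *heavy* once $s$ of its elements have arrived. The *sample* of a heavy node consists of its first $q$ elements to arrive.

For a node $u$ in the subtree of $v$, consider the siblings that hang off the path from $v$ down to $u$. We call $u$ *left-exposed* in $v$ if none of those on the left is heavy, and *right-exposed* if none of those on the right is heavy. If neither holds, $u$ is *enclosed* in $v$. In particular, $v$ is exposed in itself.

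Suppose that $v$ receives a request of $m$ items with origin $u$. Let $e$ be the number of empty cells in its current buffer, initially $0$. The node computes an integer estimate $g\ge0$, defined below, and acts as follows.

1. **If $u$ is exposed in $v$,** it stores the first $\min\{m,\max\{0,e-\lfloor g/L\rfloor\}\}$ items. It sends any remaining items upward, in order.
2. **If $u$ is enclosed and $m\le e$,** it stores all the items.
3. **If $u$ is enclosed and $m>e$,** it fills its current buffer with the first $e$ items. It opens a new buffer of size $m-e+\lfloor g/L\rfloor$ and stores the other items there. It then sends the placeholders of the new buffer upward, in left-to-right order.

Whenever $v$ sends a request, two things hold: the origin of that request is exposed in $v$, and $v$ ends the step with at most $g/L$ empty cells.

Each buffer uses Lemma 7 with four streams. The stream of an item is determined by the child $c$ that sent it and by a *side*. The side is left if the origin is currently left-exposed in $c$, and right otherwise. In the analysis, we regard a stream as continuing through all the buffers of $v$.

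**The Estimate.** When $v$ receives a request whose origin $u$ is enclosed, let $a$ and $b$ be the highest heavy siblings to the left and to the right of the path from $v$ to $u$. We call $(a,b)$ the *frame* of the request. Let $M(a,b)$ be the set of maximal nodes that lie strictly between $a$ and $b$ in left-to-right order. They are proper descendants of $v$, and $u$ lies in the subtree of one of them.

A *candidate* for the frame consists of an element $x$ in the sample of $a$, an element $y$ in the sample of $b$, and indices $i$ and $j$ from their respective lists. Its *balance* at step $t$ is

$$D(t)=j-i-1-\big|\{t'\le t:\ x_{t'}\text{ belongs to }a\text{ or }b,\ x\prec x_{t'}\prec y\}\big|-\sum_{z\in M(a,b)}o_z(t).$$

The balance is known when $v$ acts, because the descendants of $v$ have already acted. It is less than $n$ and never increases.

For every frame that has occurred at $v$ so far, including in the current step, take the smallest nonnegative balance of its candidates. The estimate $g$ is the largest of these numbers, or $0$ if no frame has occurred.

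**The Top Array.** The top array uses Lemma 7 with $4L+1$ streams. Let $j^*$ be the largest index of a nonempty class so far. A request from the root of a class with index $j>j^*-L$ enters the stream determined by $j\bmod L$, the sign of the class, and the side on which its origin is exposed. All other requests enter one extra stream.

**Aborting.** The algorithm *aborts* if a node computing its estimate finds a frame with no nonnegative balance, or if the top array would overflow. It then cancels the current step. The current element and all later ones are placed by the deterministic $O(\sqrt n)$-competitive algorithm of Bertram [8], which needs no knowledge of $c_{\rm opt}$. That algorithm runs on the cells of $A$ that hold no input element, viewed as one array.

**Analysis of the Reservations.** We first show that dense lists never cause too many cells to be reserved. Let $n_v$ be the number of input elements that belong to $v$. Let $f_v(t)$ be the number of those that arrive after step $t$.

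▶ **Lemma 8.** *If the lists are $q$-dense, the algorithm never aborts. Moreover, every node $v$ at depth $p$ satisfies*

$$n_v-f_v(t)\ \le\ o_v(t)\ \le\ n_v-\frac pL\,f_v(t).$$

**Proof.** We use induction on $t$, and within a step we proceed from the leaves upward. The bounds hold for $t=0$. A leaf always has $o_v(t)=n_v-f_v(t)$.

Let $v$ be internal, and let $(a,b)$ be one of its frames. By (H1) and density, both samples contain a correct element. So some candidate uses the true ranks $i,j$ of its elements $x,y$. For this candidate, $j-i-1$ is the number of elements strictly between $x$ and $y$. Its balance is therefore

$$\big|\{t'>t:\ x_{t'}\text{ belongs to }a\text{ or }b,\ x\prec x_{t'}\prec y\}\big|+\sum_{z\in M(a,b)}\big(n_z-o_z(t)\big).$$

By induction, the term for $z$ lies between $0$ and $f_z(t)$. Hence the balance lies between $0$ and $f_v(t)$. This holds for every frame, so $v$ does not abort and its estimate satisfies $g\le f_v(t)$.

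The number of items that $v$ has sent equals the number it has received plus its number of empty cells. Together with the lower bounds for its children, this gives the lower bound for $v$.

If $v$ sends nothing in step $t$, the upper bound persists, since its right-hand side does not decrease. Otherwise, $v$ ends the step with at most $g/L\le f_v(t)/L$ empty cells. The upper bounds for its children then give

$$o_v(t)\le n_v-\frac{p+1}L f_v(t)+\frac1L f_v(t)=n_v-\frac pL f_v(t).$$

Finally, each root $v$ sends at most $n_v$ items, so the top array does not overflow. ◀

The rest of the analysis holds for *arbitrary* lists. It concerns the steps completed before an abort, or all $n$ steps if there is none.

**Analysis of the Number of Buffers.**

▷ **Claim 9.** At most $2L$ different frames occur at a node $v$. If any occurs, both children of $v$ are heavy.

*Proof.* Suppose that a request with enclosed origin $u$ comes from the left child $c$. The origin is exposed in $c$. If it were left-exposed in $c$, it would also be left-exposed in $v$. So it is right-exposed in $c$, and $b$ must be the right child of $v$. Since $a$ lies below $c$, both children are heavy.

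Let $w$ be the parent of $a$. No sibling on the path from $c$ to $w$ is heavy. For left siblings this follows from the choice of $a$, and for right siblings from right-exposure. Hence $w$ is the only heavy node at its depth in the subtree of $c$. Heavy nodes stay heavy, so at most one node of each depth can ever play the role of $w$.

As $a$ is the left child of $w$, requests from $c$ have at most $L$ frames. The right child of $v$ is symmetric. ◁

▶ **Lemma 10.** *Every node opens at most $R=O(q^2h^2L^2\log n)$ buffers.*

**Proof.** Fix a node $v$. Give a candidate with balance $D\ge0$ the potential $1+\frac12+\dots+\frac1{D+1}$, and give a candidate with negative balance the potential $0$. Each potential is $O(\log n)$ and never increases. By Claim 9, there are at most $2Lq^2h^2$ candidates. So the total decrease over time is $O(Lq^2h^2\log n)$.

A request of $m$ items with frame $(a,b)$ has passed through, or started at, a node of $M(a,b)$ in the same step. Thus every balance of that frame falls by at least $m$ in that step.

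Suppose that $v$ opens consecutive buffers in steps $t'<t''$. Let $t^*\in[t',t'')$ be the last step in which it opened a buffer or stored an item under rule 1. Let $g^*$ be its estimate in that step. At the end of step $t^*$, it has at least $\lfloor g^*/L\rfloor$ empty cells.

During $(t^*,t'']$, only requests with enclosed origins use these cells, and they overflow the buffer. Let $m_\varphi$ be the total size of those requests with frame $\varphi$. Then

$$\sum_\varphi m_\varphi\ \ge\ \lfloor g^*/L\rfloor+1\ \ge\ (g^*+1)/L.$$

For at most $2L$ pairs $(t',t'')$, one of these frames first occurs after $t^*$. For every other pair, each such frame $\varphi$ has a candidate whose balance at step $t^*$ lies in $[0,g^*]$. By step $t''$, that balance has fallen by at least $m_\varphi$. Its potential has therefore fallen by at least $\min\{1,m_\varphi/(g^*+1)\}$. The total decrease is at least $1/L$.

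The intervals $(t^*,t'']$ are disjoint, so there are $O(q^2h^2L^2\log n)$ of them. ◀

**Analysis of the Cost.**

▶ **Lemma 11.** *After any completed step:*

*(i) the adjacent pairs of input elements in $A$ have total cost $O(L(R+s)\log n)\cdot c_{\rm opt}$;*

*(ii) there are $O(LRn/s+L\log n)$ adjacent pairs of cells in $A$ of which exactly one holds an input element.*

**Proof.** Give each empty cell in a buffer of $v$ a *dummy* value, equal to the first element of $v$. Give each empty cell of the top array the dummy value $x_1$. An element is its own value, an occupied cell takes the value of its item, and a placeholder takes the value of the cell it stands for. Then every item with origin $u$ has a value that belongs to $u$.

For a buffer or the top array $B$, let $c(B)$ be the cost of its sequence of values. It suffices for (i) to bound $c(A)$.

Two consecutive items of a stream are *twins* if they stand for adjacent cells of one buffer. Otherwise they form a *switch*. An adjacent pair of cells in $B$ lies within a run, lies at an end of a run, or consists of two empty cells. Pairs of the last kind cost nothing. Summing over all arrays gives

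$$c(A)+\sum_{\text{buffers }B}c(B)\ \le\ \text{cost of run ends}+\text{cost of switches}+\text{cost of twins}.$$

Each adjacent pair of buffer cells gives rise to at most one pair of twins, which has the same cost. So the twins cost at most the sum on the left, and

$$c(A)\ \le\ \text{cost of run ends}+\text{cost of switches}.\tag{1}$$

*Run ends.* By Lemmas 7 and 10, the buffers of $v$ contain $O(R\log n)$ runs. Each end costs at most $\mathsf{diam}(v)$. The top array has $O(L\log n)$ runs, and each end costs at most $c_{\rm opt}$. By (H2) and $L\ge\lg n$, the total is $O(LR\log n)\,c_{\rm opt}$.

*Switches involving different trees.* All values in the extra stream are within $2c_{\rm opt}/n$ of $x_1$. So that entire stream costs $O(c_{\rm opt})$.

Every other top stream consists of segments from classes of increasing index. Entering a segment with index $j$ costs at most $2^{j+1}$, and this happens at most four times for each $j$. These switches also cost $O(c_{\rm opt})$ in total. From now on, we treat each segment as a separate stream.

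*All other switches.* Each remaining stream consists of items sent by one node $c$. Their origins were all left-exposed in $c$ when they were sent, or all right-exposed. By symmetry, assume the former.

Charge each switch to the lowest common ancestor $z$ of its two origins. It costs at most $\mathsf{diam}(z)$. There are three cases.

- **The node $z$ is a leaf.** Both items are elements. Over all streams there are at most $n$ such switches, so they cost $O(c_{\rm opt})$ by (H2).
- **The node $z$ is internal and is one of the two origins.** The placeholders of a buffer all travel in one step, and each node stores a prefix of what it receives. So those that enter a given stream are consecutive in it and stand for consecutive cells. Each buffer thus takes part in at most two switches of the stream. This gives at most $2R$ switches for $z$.
- **The origins lie in different child subtrees of $z$.** Consider the last step in which the stream receives an item from the right subtree. By left-exposure, the left child of $z$ is not heavy at that time. A request from the left subtree occurs only in a step whose element belongs to that subtree, and the stream receives at most one request per step. So fewer than $s$ such requests have entered the stream by then. This gives at most $2s$ switches for $z$.

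An internal node is charged by $O(L)$ streams. By (H2), all these charges sum to $O(L(R+s)\log n)\,c_{\rm opt}$. This proves (i).

For (ii), repeat the derivation of (1) with a different cost: a pair costs $1$ if exactly one of its values comes from an empty cell, and $0$ otherwise. A switch between two elements now costs nothing. Each buffer contributes $O(\log n)$ run ends, and its placeholders take part in $O(L)$ switches. The top array contributes $O(L\log n)$ run ends.

By Claim 9, only nodes with two heavy children open buffers. The minimal heavy nodes are disjoint and contain at least $s$ elements each, so at most $n/s$ nodes have two heavy children. There are thus at most $Rn/s$ buffers, which proves (ii). ◀

**Proof of Theorem 2.** Take $s=\lceil\alpha/\lg^2 n\rceil\ge q$. Since $L=\lceil\lg n\rceil$, we have $R=O(q^2h^2\log^3n)$. The bound in Lemma 11(i) is then $O(\alpha)\,c_{\rm opt}$. If there is no abort, this is the whole cost. By Lemma 8, there is no abort when the lists are $q$-dense.

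After an abort, two further kinds of adjacent pairs arise. Pairs of later elements cost $O(\sqrt n)\,c_{\rm opt}$ in total, by [8]. By Lemma 11(ii), there are $O(\frac n\alpha q^2h^2\log^6n+\log^2 n)$ pairs of one earlier and one later element, and each costs at most $c_{\rm opt}$. Since $\sqrt n\le\alpha+n/\alpha$, the second bound follows. ◀

**Proof of Theorem 1.** Apply Theorem 2 with $h=1$, $q=\lceil 3\varepsilon^{-1}\ln n\rceil$ and $\alpha=q^2\lg^5n$. There are at most $n^2$ intervals of ranks. In each, the first $q$ arrivals are determined by the input, and they all miss $G$ with probability $(1-\varepsilon)^q\le n^{-3}$. So the predictions are $q$-dense with probability at least $1-1/n$. Every array costs at most $n\,c_{\rm opt}$, so the bound also holds in expectation. ◀

## 4 Online TSP with Unreliable Predictions

**Predicting the Net Tour.** Let $\ell=\lceil\lg n\rceil$, and let $\delta_i=c_{\rm opt}/2^i$ for $0\le i\le\ell$. An arriving point joins the *net* $N_i$ if its distance from every current member exceeds $\delta_i$. Then $N_0=\{x_1\}$. Since an optimal tour visits all of $N_i$, we have $|N_i|\le2^i+1$.

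After updating the nets, give each new member of $N_i$, for $i\ge1$, a parent: the earliest member of $N_{i-1}$ within distance $\delta_{i-1}$. Assign the arriving element to the earliest member of $N_\ell$ within distance $\delta_\ell$. This defines a tree with levels $N_0,\dots,N_\ell$.

Order the children of each node, and the elements of each leaf, by arrival time. The *net tour* lists the elements from left to right.

**Proof of Theorem 4.** Let $\prec$ be the order of the net tour. It is known for any two points that have arrived.

We make the tree binary using the Elias gamma code. The $m$-th child of a node is reached by $\lfloor\lg m\rfloor$ right steps, one left step, and then the $\lfloor\lg m\rfloor$ low-order bits of $m$, with $0$ meaning left. These paths are prefix-free and preserve the order of the children. Hence (H1) holds, with $L=\ell(2\ell+1)$.

Every element below a member of $N_i$ is within distance $2\delta_i$ of it. So leaves have diameter $O(c_{\rm opt}/n)$. A member of $N_i$ with $m$ children is replaced by $O(m)$ nonempty binary nodes, each of diameter at most $4\delta_i$. The internal diameters therefore sum to

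$$\sum_{i<\ell}O(|N_{i+1}|\,\delta_i)=O(c_{\rm opt}\log n).$$

This proves (H2). It also shows that the net tour costs $O(c_{\rm opt}\log n)$, because each internal binary node is the lowest common ancestor of at most one consecutive pair.

Run the algorithm of Section 3 on this tree, with $h=1$ and $s=q=\lceil3\varepsilon^{-1}\ln n\rceil$. There is only one root, so the top array needs only two streams, one for each side. Apart from the treatment of different trees, which is now unnecessary, Lemmas 8–11 use only (H1) and (H2).

If the predictions are $q$-dense, the cost is thus $O(q^2L^3\log^2n)\,c_{\rm opt}=O(\varepsilon^{-2}\log^{10}n)\,c_{\rm opt}$. The expectation is bounded as in the proof of Theorem 1. ◀

**Predicting an Optimal Tour.** Our algorithm counts the arrived elements that lie between two sampled ones. We now construct inputs on which this information is hidden.

**Proof of Theorem 5.** We use a staged family with $J=k$. The points of the prefix and the rounds are divided into at most $2k$ *colors*, of which $k$ are *active*. A round contains one new point of each active color.

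Distinct points of one color are at distance $1/n$, and so are distinct far points. Points of different colors are at distance $1/k$. Far points are at distance $1$ from colored points. This is an ultrametric.

Any tour that lists the colors one after another and ends with the far points is a minimum spanning tree. Such a tour is therefore optimal, and it costs at most $4$.

For each input $X_j$, we will specify an order of the colors. It gives color $c$ an interval $I_j(c)$ of positions. Let $U(c)=\bigcup_j I_j(c)$. We will ensure that $k=\Omega(n^{1/3})$ and that, for some $\gamma=\Omega(1/\log n)$,

$$|I_j(c)|\ge k\quad\text{and}\quad |I_j(c)|\ge(\varepsilon+\gamma)\,|U(c)|\qquad\text{for all }j,c.\tag{2}$$

We first show that (2) forces expected ratio $\Omega(k)$.

*Hiding the input.* Independently for each color $c$, label its points with uniformly random distinct members of $U(c)$. Label the far points with their true positions. Used as predictions, these labels are uninformative. By Lemma 6, the algorithm has expected cost at least $k/4$ on some $X_j$. Fix this $j$.

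We couple the labels with $\varepsilon$-accurate predictions for a random optimal tour. Consider a color with interval $I=I_j(c)$ and $m=|I|$ points. Let $H$ be the set of its points whose labels lie in $I$. Draw an independent $B\sim\mathrm{Bin}(m,\varepsilon)$.

- If $B\le|H|$, choose a uniform $B$-subset $G_c$ of $H$. Extend its labels uniformly to a bijection $\pi_c$ from the color to $I$. Use the labels as predictions.
- Otherwise, choose a uniform $B$-subset $G_c$ of the color and an independent uniform bijection $\pi_c$. Use $\pi_c$ as the predictions.

This procedure is invariant under permutations of the points and, separately, under permutations of $I$. Conditional on $B$, the pair $(G_c,\pi_c)$ is therefore uniform. It follows that $G_c$ is independent of $\pi_c$ and contains each point independently with probability $\varepsilon$. So, conditional on the optimal tour defined by the bijections $\pi_c$, the predictions are $\varepsilon$-accurate.

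By (2), the hypergeometric variable $|H|$ has mean at least $(\varepsilon+\gamma)m$. Hoeffding's inequality [13] holds for $m$ draws with or without replacement. It bounds the probability of a deviation by $\gamma m/2$ in a given direction by $e^{-\gamma^2m/2}$. Hence the second case occurs for some color with probability at most $4ke^{-\gamma^2k/2}=o(1/n)$.

Every array costs at most $n$. So the expected cost under the coupled predictions is at least $k/4-o(1)$. The same holds after conditioning on some optimal tour. It remains to construct families that satisfy (2).

*Part (a).* Let $\gamma=(1-\varepsilon)/2$ and $m_0=\lceil k^2/\gamma\rceil$. Take the largest $k$ with $k(m_0+k)\le n$, so that $k=\Theta(n^{1/3})$.

All colors are active, and the prefix contains $m_0$ points of each. Use the same order of colors for every $j$. The interval of the $i$-th color has at least $m_0$ positions and lies within $((i-1)m_0,\ im_0+k^2]$. Since $m_0/(m_0+k^2)\ge1-\gamma=\varepsilon+\gamma$, condition (2) holds.

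*Part (b).* Let $k=2^p$ be the largest power of two with $3k^2\le n$. There are $k$ active and $k$ *passive* colors, each kind numbered $0,\dots,k-1$. The prefix contains $k$ points of every color. Let $\mathrm{rev}(\mu)$ reverse the $p$ bits of $\mu$, as in the van der Corput sequence.

For $X_j$, list the active colors in increasing order. Insert each passive color $\mu<k-j$ immediately after active color $\mathrm{rev}(\mu)$. This takes exactly $k(k+j)+k(k-j)=2k^2$ positions. Then list the remaining passive colors in decreasing order. Whenever a passive color is in this last part, it occupies the same interval.

The range $[0,k-j)$ is a union of at most $p$ aligned dyadic blocks. Bit reversal maps a block of size $2^e$ to a residue class modulo $k/2^e$ in $[0,k)$. The number of members of that class below $i$ differs from $2^ei/k$ by at most $1$. So the number of passive colors before active color $i$ is within $p$ of $(k-j)i/k$.

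It follows that the number of points before active color $i$ is within $kp$ of

$$i(k+j)+(k-j)i=2ki.$$

Thus active color $i$, and the passive color inserted after it if there is one, lie within $(2ki-kp,\ 2ki+kp+3k]$. Every color has $|U(c)|\le(2p+4)k$.

Condition (2) now holds with $\gamma=1/(4p+8)$ and any $\varepsilon\le\gamma$. For large $n$, this includes all $\varepsilon\le1/(3\lg n)$. ◀

The construction for (a) also works on the line, with each color a repeated value, if the adversary may rank equal elements in a hidden order. A known rule for ties is therefore necessary in Theorem 1.

## 5 Closing Remarks

Predictions can remove the $\sqrt n$ barrier in online sorting even when most of them are adversarial. The algorithm needs only a short list of possibilities for the number of elements in an interval, and it can act on the smallest one not yet refuted.

Our bounds leave gaps. On the line, the dependence on $\varepsilon$ lies between $1/\varepsilon$ and $1/\varepsilon^2$, up to logarithmic factors. The square comes from pairing the predictions in two samples, and we do not know whether it is necessary. We have not optimized the powers of $\log n$, and we do not rule out a constant ratio for constant $\varepsilon$. For predictions of an arbitrary optimal tour in a general metric, the ratio for constant $\varepsilon<1$ remains between $\Omega(n^{1/3})$ and $O(\sqrt n)$.
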